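# SHARP RATES OF ASYMPTOTIC REGULARITY FOR STATIONARY INERTIAL PROJECTION ALGORITHMS AND CYCLIC PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial projection algorithm with constant parameters for a variational inequality coupled with the fixed point problem of a nonexpansive mapping $S$ in a Hilbert space. The operator $F$ of the inequality is inverse strongly monotone, or monotone and affine. If the iteration has a fixed point, its $k$th step has length $O(1/k+\varrho_k)$, where $\varrho_k$ is read off from numerical ranges attached to the possibly nonlinear and nonsmooth mappings $F$ and $I-S$. For every $S$, this order is attained in the worst case over gradient problems on a product space. For cyclic projections onto $m$ arbitrary nonempty closed convex sets, the same method gives the sharp order $m/k$, for $k\ge m\ge2$, when a cycle exists. Whether or not a cycle exists, it gives the rate $o(k^{-1/2})$ and the strong convergence of the differences between consecutive projections.

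**Keywords.** Inertial algorithm; Variational inequality; Asymptotic regularity; Numerical range; Cyclic projections.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47A12, 65K15.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space of dimension at least two, and $P_C$ is the metric projection onto a nonempty closed convex set $C\subseteq H$. A mapping $S:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $Fix(S)$ is its set of fixed points. A mapping $F:H\to H$ is $\lambda$-inverse strongly monotone, where $\lambda>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\lambda\|Fx-Fy\|^2,\quad\forall x,y\in H,$$
and monotone if this holds with $\lambda=0$. Let $SOL(C,F)$ be the set of $u\in C$ such that $\langle Fu,x-u\rangle\ge0$ for all $x\in C$. Our starting point is the problem of finding
$$u\in SOL(C,F)\cap Fix(S).\tag{1.1}$$

Zhang, Zhao and Lv [22] treated (1.1) under the name of a quasi-variational inequality. Building on the inertial method of Alvarez and Attouch [1] and on the projection and contraction algorithm of Dong et al. [16], they proposed
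$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kFw_k),\\ v_k=w_k-\gamma\beta_k\big((w_k-y_k)-b_k(Fw_k-Fy_k)\big),\\ x_{k+1}=(1-\theta_k)w_k+\theta_kSv_k,\end{cases}\tag{1.2}$$
with $\alpha_k\le\alpha<\frac13$ and $\theta_k\le\frac12$. Their analysis concerns weak convergence, and the speed of the method is examined only by experiment. We ask which property of $F$ and $S$ determines that speed.

Two extreme answers are known. For an averaged mapping with a fixed point, $\|x_{k+1}-x_k\|=O(k^{-1/2})$, and the exponent is optimal [5, 14]; see [19] for inertial versions. For the gradient projection method in convex minimization the order is $1/k$ [14], and the proof uses the decrease of the objective function. Composition with a second mapping destroys this argument.

The difficulty is already present in the method of cyclic projections
$$x_{k+1}=P_{C_m}\cdots P_{C_1}x_k.\tag{1.3}$$
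The fixed points of (1.3) generate the cycles of the sets. For $m\ge3$, these are not the minimizers of any function independent of the sets [6]. When a cycle exists, the best general rate known to us is the rate $o(k^{-1/2})$ of averaged mappings. For intersecting sets it yields the order $k^{-1/4}$ for the distance from the last iterate to each set; compare [17].

When no cycle exists, Bauschke [8] proved that $x_{k+1}-x_k\to0$, and Kohlenbach [18] extracted a polynomial rate from that proof. The differences between consecutive projections are known to converge if $m=2$ or if a cycle exists; see [9]. Alwadani et al. [2] defined generalized difference vectors by duality in all cases, but we know of no convergence theorem for the differences in the remaining case.

For linear operators the picture is much more complete. The norm $\|T^k(I-T)\|$ is bounded by a constant times the supremum of $|z^k(1-z)|$ over the numerical range of $T$ [13]; see also [12]. For projections onto subspaces this gives the order $1/k$ [4, 15], and the order $k^{-1/2}$ for the distances [20, 21]. These proofs use a functional calculus. For nonlinear mappings, spectral arguments such as those of [3] give local statements.

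In this paper, we obtain global bounds of this kind for nonlinear mappings.

- Theorem 3.1 bounds the speed of an orbit under an inequality on triples of points.
- Theorem 3.2 bounds the last iterate of a stationary version of (1.2) through the numerical ranges of $F$ and $I-S$. Here $F$ is inverse strongly monotone and $v_k=y_k$, or $F$ is monotone and affine and $\beta_k$ is constant. The adaptive choice of $\beta_k$ in [22] is not covered.
- Theorem 3.3 shows that, after passing to a product space, the order is exact for every individual $S$.
- Theorem 3.4 gives the optimal exponents for (1.3), with and without cycles, and proves that the differences always converge strongly.

## 2. PRELIMINARIES

We refer to [10] for standard facts on convex functions and proximal mappings. Let $H_{\mathbb C}=H+\mathrm iH$, with inner product linear in the first variable.

**Definition 2.1.** Let $G:H\to H$ be Lipschitz continuous and monotone. Consider all $x\in H$ and all two-dimensional subspaces $E$ such that $E\ni y\mapsto P_EG(x+y)$ has a derivative $A$ at $0$. The *numerical range* $W(G)$ consists of all the resulting numbers $\langle A\zeta,\zeta\rangle$, with $\zeta\in E+\mathrm iE$ and $\|\zeta\|=1$. For $k\ge1$, put
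$$\varrho_k(G)=\sup_{z\in W(G)}\frac{|\operatorname{Im}z|}{1+k\operatorname{Re}z}.$$

The set $W(G)$ lies in the closed right half-plane. If $G$ is differentiable, it is the union of the classical numerical ranges of the derivatives $G'(x)$. If $G$ is a gradient, then $\varrho_k(G)=0$.

Let $\omega=e^{2\pi\mathrm i/3}$. For a triple $X=(x_0,x_1,x_2)\in H^3$, write $GX=(Gx_0,Gx_1,Gx_2)$ and
$$[X]=x_0+\omega^{-1}x_1+\omega^{-2}x_2\in H_{\mathbb C}.$$
Expanding, with indices modulo $3$, we get
$$\langle[Y],[X]\rangle=\frac12\sum_{j<l}\langle y_j-y_l,x_j-x_l\rangle+\frac{\sqrt3}{2}\,\mathrm i\sum_j\langle y_j,x_{j+1}-x_{j-1}\rangle.\tag{2.1}$$
Hence quadratic inequalities for pairs of points, such as monotonicity and nonexpansiveness, pass to triples. Pairs are recovered from $[(x,y,y)]=x-y$.

**Definition 2.2.** Let $\sigma,\delta\ge0$ and $\tau\ge1$.

(i) A monotone mapping $G$ is of *type* $(\sigma,\delta)$ if, for every triple $X$,
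$$|\operatorname{Im}\langle[GX],[X]\rangle|\le\sigma\operatorname{Re}\langle[GX],[X]\rangle+\delta\|[X]\|^2.$$

(ii) A nonexpansive mapping $T$ belongs to $\mathcal S(\tau,\delta)$ if, for every triple $X$, the vectors $\zeta=[X]$ and $\eta=[TX]$ satisfy
$$|\langle\zeta-\eta,\zeta\rangle|\le\tau(\|\zeta\|^2-\|\eta\|^2)+\delta\|\zeta\|^2.$$

Related three-point conditions define the angle-bounded operators studied in [7]. A different complexification of nonlinear mappings, based on the Hilbert transform, appears in [11].

**Lemma 2.1.** *Let $G$ be Lipschitz continuous and monotone. If*
$$|\operatorname{Im}z|\le\sigma\operatorname{Re}z+\delta,\quad\forall z\in W(G),\tag{2.2}$$
*then $G$ is of type $(81\sigma+80,\delta)$. In particular, $G$ is of type $(81k\varrho_k(G)+80,\varrho_k(G))$ for every $k$. Conversely, type $(\sigma,\delta)$ implies (2.2).*

*Proof.* The converse follows by shrinking a triple in $x+E$ to the point $x$.

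Assume (2.2). By continuity, it suffices to treat a noncollinear triple $X$. Let $\bar x$ be its centroid, let $\zeta=[X]$, and define
$$g(s)=\big\langle G\big(\bar x+\tfrac23\operatorname{Re}(s\zeta)\big),\zeta\big\rangle,\quad s\in\mathbb C.$$
The argument of $G$ equals $x_j$ at $s=\omega^j$. The function $g$ is Lipschitz continuous and monotone on $\mathbb C=\mathbb R^2$. By Rademacher's theorem, $3\,\partial g/\partial s\in\|\zeta\|^2W(G)$ almost everywhere.

Let $L(s)=a_0+as+a'\bar s$ agree with $g$ at $1,\omega,\omega^2$. Then $3a=\langle[GX],\zeta\rangle$. Monotonicity on the three pairs of vertices gives $\operatorname{Re}(a'\omega^{-2j})\le\operatorname{Re}a$ for each $j$. Thus $|a'|\le2\operatorname{Re}a$.

Let $|s|=\frac14$ and $e=g(s)-L(s)$. Monotonicity between $s$ and $\omega^j$ gives
$$\operatorname{Re}\big(\overline{(\omega^j-s)}\,e\big)\le\operatorname{Re}\big(\overline{(\omega^j-s)}(L(\omega^j)-L(s))\big)\le3|\omega^j-s|^2\operatorname{Re}a\le5\operatorname{Re}a.$$
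For some $j$ we have $\operatorname{Re}(\omega^{-j}e)\ge|e|/2$, and then the left side is at least $|e|/4$. So $|g-L|\le20\operatorname{Re}a$ on the circle $|s|=\frac14$.

By Green's formula, the mean of $\partial g/\partial s$ over the disc $|s|\le\frac14$ is
$$\tilde a=\frac2\pi\int_0^{2\pi}g(e^{\mathrm it}/4)e^{-\mathrm it}\,dt.$$
The same integral for $L$ equals $a$, so $|\tilde a-a|\le80\operatorname{Re}a$. Averaging (2.2) gives $|\operatorname{Im}\tilde a|\le\sigma\operatorname{Re}\tilde a+\delta\|\zeta\|^2/3$. Therefore
$$|\operatorname{Im}a|\le(81\sigma+80)\operatorname{Re}a+\delta\|\zeta\|^2/3.\qquad\square$$

For nonexpansive mappings $T_1,\dots,T_m$ and a triple $X$, we use the notation
$$\zeta_0=[X],\quad\zeta_i=[T_i\cdots T_1X],\quad e_i=\zeta_{i-1}-\zeta_i,\quad D_i=\|\zeta_{i-1}\|^2-\|\zeta_i\|^2\ge0.$$
Then
$$2\operatorname{Re}\langle e_i,\zeta_{i-1}\rangle=D_i+\|e_i\|^2,\qquad\langle\zeta_0-\zeta_m,\zeta_0\rangle=\sum_i\langle e_i,\zeta_{i-1}\rangle+\sum_{j<i}\langle e_i,e_j\rangle.\tag{2.3}$$
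Part (ii) of the next lemma adapts an argument used for linear projections in [4, 15].

**Lemma 2.2.** (i) *Let $J$ be the proximal mapping of a proper lower semicontinuous convex function, for example a metric projection. Then $J\in\mathcal S(1,0)$, and $\zeta=[X]$, $\eta=[JX]$ satisfy*
$$|\operatorname{Im}\langle\zeta-\eta,\eta\rangle|\le\sqrt3\operatorname{Re}\langle\zeta-\eta,\eta\rangle.\tag{2.4}$$

(ii) *If $T_i\in\mathcal S(\tau_i,0)$, then $T_m\cdots T_1\in\mathcal S(\tau_1+\dots+\tau_m,0)$.*

(iii) *The class $\mathcal S(\tau,\delta)$ is closed under convex combinations.*

*Proof.* (i) If $n_j\in\partial f(p_j)$ for $j=0,1,2$, then both sums $\sum_j\langle n_j,p_j-p_{j\pm1}\rangle$ are nonnegative. By (2.1), they equal $\operatorname{Re}Q\mp\operatorname{Im}Q/\sqrt3$, where $Q=\langle[(n_j)],[(p_j)]\rangle$. Taking $p_j=Jx_j$ and $n_j=x_j-p_j$ proves (2.4). Hence $|Q|\le2\operatorname{Re}Q$, and
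$$|\langle\zeta-\eta,\zeta\rangle|\le\|\zeta-\eta\|^2+2\operatorname{Re}Q=\|\zeta\|^2-\|\eta\|^2.$$

(ii) By (2.3), $\|e_i\|^2\le2\tau_iD_i$, and so
$$|\langle\zeta_0-\zeta_m,\zeta_0\rangle|\le\Big(\sum_i\sqrt{\tau_iD_i}\Big)^2\le\Big(\sum_i\tau_i\Big)\big(\|\zeta_0\|^2-\|\zeta_m\|^2\big).$$

(iii) The function $\eta\mapsto|\langle\zeta-\eta,\zeta\rangle|+\tau\|\eta\|^2$ is convex. $\square$

## 3. THE INERTIAL PROJECTION ALGORITHM AND ITS RATES

**Algorithm 3.1.** Let $S$ be nonexpansive, $0\le\alpha<\frac13$, $0<\theta\le\frac12$, $b>0$ and $x_{-1}=x_0\in H$. For $k\ge0$, compute
$$\begin{cases}w_k=x_k+\alpha(x_k-x_{k-1}),\\ y_k=P_C(w_k-bFw_k),\\ x_{k+1}=(1-\theta)w_k+\theta Sv_k,\end{cases}\tag{3.1}$$
in one of the following two settings.

(a) $F$ is $\lambda$-inverse strongly monotone, $b<2\lambda$, and $v_k=y_k$.

(b) $F$ is monotone and affine with bounded linear part $A$, $\mu:=b\|A\|<1$, $0<\gamma<2/(1+\mu)$, and
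$$v_k=w_k-\gamma\big((w_k-y_k)-b(Fw_k-Fy_k)\big).$$

Let $V$ be the mapping $w_k\mapsto v_k$, and let $U=SV$. In both settings $Fix(V)=SOL(C,F)$. The letter $c$ denotes positive constants that depend only on $\alpha$, $\theta$, and either $b/\lambda$ or $(\gamma,\mu)$.

Define $\mathbf T$ on $H\times H$ by
$$\mathbf T(p,q)=(p-g,\ \alpha(q-g)),\qquad w=\frac{p-\alpha q}{1-\alpha},\quad g=\theta(w-Uw).\tag{3.2}$$
The pairs $(p_k,q_k)=(x_k-\alpha x_{k-1},\alpha(x_k-x_{k-1}))$ form the orbit of $((1-\alpha)x_0,0)$ under $\mathbf T$, and the corresponding $w$ is $w_k$. If $u\in Fix(U)$, then $((1-\alpha)u,0)\in Fix(\mathbf T)$.

The first lemma replaces the missing objective function. For $T\in\mathcal S(\tau,\delta)$, put $G=I-T$ and
$$\Gamma(x,y)=\tfrac12\langle Gx+Gy,x-y\rangle,\qquad\mathcal E(x,y)=\tau\big(\|x-y\|^2-\|Tx-Ty\|^2\big)+\delta\|x-y\|^2.$$
By (2.1), $\sum_j\Gamma(x_j,x_{j+1})=-\operatorname{Im}\langle[GX],[X]\rangle/\sqrt3$ for every triple. The right side in Definition 2.2(ii) is $\frac12\sum_{j<l}\mathcal E(x_j,x_l)$. Consequently,
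$$0\le\langle Gx-Gy,x-y\rangle\le\mathcal E(x,y),\tag{3.3}$$
$$\Gamma(x,y)+\Gamma(y,z)\le\Gamma(x,z)+\tfrac13\big(\mathcal E(x,y)+\mathcal E(y,z)+\mathcal E(x,z)\big).\tag{3.4}$$
Thus $\Gamma$ behaves like a difference of potentials, up to errors that can be summed along an orbit.

**Lemma 3.1.** *Let $T\in\mathcal S(\tau,\delta)$, $x_j=T^jx_0$ and $r_j=\|x_{j+1}-x_j\|$. For $n,s\ge1$, put*
$$a_n=\frac\tau n+\delta,\qquad A_s=\frac1{ns}\sum_{i=0}^{n-1}\Gamma(x_i,x_{i+s}).$$
*If $s$ is a power of two, then $r_n^2\le A_s+2a_ns\,r_0^2$.*

*Proof.* The sequence $\{r_j\}$ is nonincreasing. For $t\ge1$, this gives $\|x_i-x_{i+t}\|\le tr_0$ and $|\Gamma(x_i,x_{i+t})|\le tr_0^2$. The first part of $\mathcal E$ telescopes, so
$$\sum_{i=j}^{j+n-1}\mathcal E(x_i,x_{i+t})\le na_nt^2r_0^2,\quad\forall j\ge0.\tag{3.5}$$
Since $Gx_i=x_i-x_{i+1}$, we have
$$\Gamma(x_i,x_{i+1})=r_i^2-\tfrac12\langle Gx_i-Gx_{i+1},x_i-x_{i+1}\rangle.$$
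By (3.3) and (3.5), $r_n^2\le A_1+\frac12a_nr_0^2$.

Apply (3.4) to $(x_i,x_{i+t},x_{i+2t})$ and sum over $0\le i<n$. The sums of $\Gamma(x_i,x_{i+t})$ and of $\Gamma(x_{i+t},x_{i+2t})$ differ by at most $2t$ terms, hence by at most $2t^2r_0^2$. Using (3.5) three times, we obtain
$$2ntA_t-2t^2r_0^2\le2ntA_{2t}+2na_nt^2r_0^2.$$
As $1/n\le a_n$, it follows that $A_t\le A_{2t}+2a_ntr_0^2$. Summing over $t=1,2,4,\dots,s/2$ proves the claim. $\square$

**Lemma 3.2.** *In Algorithm 3.1, for all $w,w'\in H$,*
$$\|(w-Vw)-(w'-Vw')\|^2\le c\big(\|w-w'\|^2-\|Vw-Vw'\|^2\big).\tag{3.6}$$
*If $bF$ and $I-S$ are of type $(\sigma,\delta)$ with $\sigma\ge1$, then $\mathbf T\in\mathcal S(c\sigma,c\delta)$.*

*Proof.* *Step 1.* We write $V=T_2T_1$ so that, for $i=1,2$, the mapping $I-T_i$ is of type $(c\sigma,c\delta)$ and $\|e_i\|^2\le cD_i$. The latter inequality will not use the assumption on types, and it implies (3.6).

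In setting (a), take $T_1=I-bF$ and $T_2=P_C$. Then $D_1\ge(2\lambda/b-1)\|e_1\|^2$ and $D_2\ge\|e_2\|^2$. By (2.4), $I-P_C$ is of type $(\sqrt3,0)$.

In setting (b), take $T_1=V$ and $T_2=I$. With $y=P_C(w-bFw)$ and $n=w-bFw-y$, we have $w-Vw=\gamma d$, where
$$d=n+bFy=(I-bA)(w-y).$$
For a triple of points $w$, let $\zeta_w,\zeta_y,\zeta_n,\zeta_d$ be the associated complex vectors, and put $h=\zeta_w-\zeta_y$. Then
$$\langle\zeta_d,\zeta_w\rangle=\langle\zeta_n,\zeta_y\rangle+\langle bA\zeta_y,\zeta_y\rangle+\langle\zeta_d,h\rangle.$$
The first two terms have nonnegative real parts. Their imaginary parts are controlled by (2.4) and by the type of $bF$, and $\|\zeta_y\|\le2\|\zeta_w\|$. From $\|\zeta_d-h\|\le\mu\|h\|$ we get
$$\operatorname{Re}\langle\zeta_d,h\rangle\ge\tfrac12\big(\|\zeta_d\|^2+(1-\mu^2)\|h\|^2\big)\ge\frac{\|\zeta_d\|^2}{1+\mu},\qquad|\operatorname{Im}\langle\zeta_d,h\rangle|\le\mu\|h\|^2.$$
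So $I-V$ is of type $(c\sigma,c\delta)$, and $D_1\ge\gamma\big(\frac2{1+\mu}-\gamma\big)\|\zeta_d\|^2$, as required.

*Step 2.* Put $T_3=S$, $e=e_1+e_2+e_3$ and
$$P=\operatorname{Re}\langle e,\zeta_0\rangle=\tfrac12\big(D_1+D_2+D_3+\|e\|^2\big).$$
By Step 1, $\|e_1\|^2$ and $\|e_2\|^2$ are at most $cP$. So is $\|e_3\|^2$, because $e_3=e-e_1-e_2$. Now (2.3) gives $\operatorname{Re}\langle e_i,\zeta_{i-1}\rangle\le cP$ for each $i$, and then
$$|\langle e,\zeta_0\rangle|\le c\sigma P+c\delta\|\zeta_0\|^2.\tag{3.7}$$

*Step 3.* Let $p,q,g,w$ be vectors with $p=(1-\alpha)w+\alpha q$, and let $N\ge\|g\|^2$. Using $2|\langle g,q\rangle|\le\frac12N+2\|q\|^2$, we find
$$\begin{aligned}\mathbf D&:=\|p\|^2+\|q\|^2-\|p-g\|^2-\alpha^2\|q-g\|^2\\&=2(1-\alpha)\operatorname{Re}\langle g,w\rangle-(1+\alpha^2)\|g\|^2+2\alpha(1+\alpha)\operatorname{Re}\langle g,q\rangle+(1-\alpha^2)\|q\|^2\\&\ge(1-3\alpha)(N+\|q\|^2)+2(1-\alpha)\big(\operatorname{Re}\langle g,w\rangle-N\big).\end{aligned}\tag{3.8}$$

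Take a triple in $H\times H$, and let $p,q,g,w$ now denote the complex vectors associated with the quantities in (3.2). In the notation of Step 2, $w=\zeta_0$ and $g=\theta e$. Since $\theta\le\frac12$, we may choose $N=\operatorname{Re}\langle g,w\rangle=\theta P$. Thus $\mathbf D\ge(1-3\alpha)(N+\|q\|^2)$, and in particular $\mathbf T$ is nonexpansive.

The left side in Definition 2.2(ii) for $\mathbf T$ is
$$\big|(1-\alpha)\langle g,w\rangle+2\alpha\langle g,q\rangle+(1-\alpha)\|q\|^2\big|\le|\langle g,w\rangle|+N+\|q\|^2.$$
By (3.7), this is at most $c\sigma\mathbf D+c\delta(\|p\|^2+\|q\|^2)$. $\square$

**Theorem 3.1.** *Let $T\in\mathcal S(\tau,\delta)$, $x_k=T^kx_0$ and $a_k=\tau/k+\delta$. Then*
$$\|x_{k+1}-x_k\|\le512\,a_k\max_{1\le j\le\lceil1/a_k\rceil}\|x_j-x_0\|,\quad\forall k\ge1.\tag{3.9}$$
*If $Fix(T)\ne\emptyset$, then $\|x_{k+1}-x_k\|\le1024\,a_k\operatorname{dist}(x_0,Fix(T))$. If moreover $\delta=0$, then $\|x_{k+1}-x_k\|=o(1/k)$.*

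*Proof.* Fix $k$ and let $M$ be the maximum in (3.9). We show by induction that $r_n\le256a_nM$ for all powers of two $n\le k$. Since $r_n\le r_0\le M$, this holds whenever $a_n\ge1/256$, and in particular for $n=1$.

Suppose it holds for $n$, that $2n\le k$, and that $a_{2n}<1/256$. Then $a_n\le2a_{2n}<1/128$, so there is a power of two $s$ with
$$\tfrac1{32}<a_ns\le\tfrac1{16}.\tag{3.10}$$
Lemma 3.1, applied to the orbit starting at $x_n$, gives
$$r_{2n}^2\le\frac1{ns}\sum_{i=n}^{2n-1}\Gamma(x_i,x_{i+s})+\frac{r_n^2}8.\tag{3.11}$$
As $s\le1/a_k$, we have $\|x_i-x_{i+s}\|\le\|x_0-x_s\|\le M$. Each term of the sum is therefore at most $r_nM$, and
$$r_{2n}^2\le32a_nMr_n+\tfrac18r_n^2\le(128a_nM)^2\le(256a_{2n}M)^2.$$
This completes the induction. Taking $n\le k<2n$ proves (3.9), because $r_k\le r_n$ and $a_n\le2a_k$. The second assertion follows from $M\le2\|x_0-u\|$ for $u\in Fix(T)$.

Finally, let $\delta=0$ and $u\in Fix(T)$. By (3.3), $0\le\Gamma(x,u)\le\frac12\mathcal E(x,u)$. Hence (3.4) with $z=u$ yields
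$$\Gamma(x,y)\le\tfrac13\mathcal E(x,y)+\mathcal E(x,u)+\mathcal E(y,u).$$
Put $t_n=\|x_n-u\|^2-\lim_j\|x_j-u\|^2$. Then $t_n\to0$ and $\sum_{i\ge n}\mathcal E(x_i,u)=\tau t_n$. For large $n$, choose $s$ by (3.10). By (3.5) for the orbit starting at $x_n$, the first term on the right of (3.11) is at most $r_n^2/48+64a_n^2t_n$. Thus
$$(2nr_{2n})^2\le\tfrac7{12}(nr_n)^2+256\tau^2t_n.$$
So $nr_n\to0$ along the powers of two. Since $\{r_n\}$ is nonincreasing, the same holds along all integers. $\square$

**Theorem 3.2.** *Let the sequences be generated by Algorithm 3.1, and put*
$$\varepsilon_k=\frac1k+\varrho_k(bF)+\varrho_k(I-S),\quad k\ge1.$$

(i) *If $Fix(U)\ne\emptyset$, then*
$$\|x_{k+1}-x_k\|+\|w_k-Uw_k\|\le c\,\varepsilon_k\operatorname{dist}(x_0,Fix(U)).$$

(ii) *If $u$ solves (1.1), then*
$$\|w_k-y_k\|+\|w_k-Sw_k\|\le c\sqrt{\varepsilon_k}\,\|x_0-u\|.$$

(iii) *If $SOL(C,F)$ and $Fix(S)$ are nonempty, but possibly disjoint, then*
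$$\|x_{k+1}-x_k\|\le c\sqrt{\varepsilon_k}\,\big(\operatorname{dist}(x_0,SOL(C,F))+\operatorname{dist}(x_0,Fix(S))\big).$$

*If $W(F)$ and $W(I-S)$ lie in a sector $|\operatorname{Im}z|\le\sigma\operatorname{Re}z$, then $\varepsilon_k=O(1/k)$. In that case the left sides in (i) and (ii) are $o(1/k)$ and $o(k^{-1/2})$, under the respective hypotheses.*

*Proof.* Note that $\varepsilon_k\le5$, since $bF$ and $I-S$ are $2$-Lipschitz. Fix $k$. By Lemmas 2.1 and 3.2, $\mathbf T\in\mathcal S(\tau,\delta)$ for some $\tau,\delta$ with $\tau/k+\delta\le c\varepsilon_k$. With $g_k=\theta(w_k-Uw_k)$, we have
$$p_k-p_{k+1}=g_k,\qquad q_k-q_{k+1}=(1-\alpha)q_k+\alpha g_k,\qquad x_{k+1}-x_k=q_k-g_k.$$
So the left side in (i) is at most $c\|(p_{k+1},q_{k+1})-(p_k,q_k)\|$, and Theorem 3.1 proves (i).

If $u$ solves (1.1), then $\|w_k-u\|\le c\|x_0-u\|$, because $\mathbf T$ is nonexpansive. By (3.6),
$$\|w_k-v_k\|^2\le c\big(\|w_k-u\|^2-\|Uw_k-u\|^2\big)\le c\|x_0-u\|\,\|w_k-Uw_k\|.$$
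Also $\|w_k-y_k\|\le c\|w_k-v_k\|$ and $\|w_k-Sw_k\|\le\|w_k-Uw_k\|+\|w_k-v_k\|$. This proves (ii).

For (iii), translate so that the point of $Fix(S)$ nearest to $x_0$ is the origin. Let $u$ be the point of $SOL(C,F)$ nearest to $x_0$. By (3.6), for every $w$,
$$\|Uw\|^2\le\|Vw\|^2\le\|w\|^2-c^{-1}\|w-Vw\|^2-2\langle w-Vw,u\rangle\le\|w\|^2+c\|u\|^2.$$
Hence $N=\langle g_j,w_j\rangle+c\|u\|^2\ge\|g_j\|^2$. By (3.8), $\|(p_j,q_j)\|^2$ increases by at most $c\|u\|^2$ at each step. Therefore
$$\|(p_j,q_j)-(p_0,q_0)\|\le2\|x_0\|+c\sqrt j\,\|u\|,$$
and (3.9) proves (iii).

In the sector case, $\varrho_k(bF)$ and $\varrho_k(I-S)$ are at most $\sigma/k$. Moreover $\mathbf T\in\mathcal S(\tau,0)$ for a fixed $\tau$, so the last assertion of Theorem 3.1 applies. $\square$

We next prove a converse. Regard $\widehat H=H_{\mathbb C}\times\mathbb C$ as the real Hilbert space $H\times H\times\mathbb R^2$, and put
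$$\widehat S(x+\mathrm ix',t)=(Sx+\mathrm iSx',t).$$
Run Algorithm 3.1(a) in $\widehat H$ with the mapping $\widehat S$ and $b=1$. Allow every nonempty closed convex set $C$, every starting point, and every $1$-Lipschitz gradient $F$ of a convex function. Such an $F$ is $1$-inverse strongly monotone [7]. Let $R_k(S)$ be the least number such that
$$\|x_{k+1}-x_k\|\le R_k(S)\operatorname{dist}(x_0,Fix(U))$$
in all these runs with $Fix(U)\ne\emptyset$.

**Theorem 3.3.** *There are $c$ and $k_0$, depending only on $\alpha$ and $\theta$, such that for every nonexpansive $S$ and all $k\ge k_0$,*
$$c^{-1}\Big(\frac1k+\varrho_k(I-S)\Big)\le R_k(S)\le c\Big(\frac1k+\varrho_k(I-S)\Big).$$
*In particular, $R_k(S)=O(1/k)$ if and only if $W(I-S)$ lies in a sector $|\operatorname{Im}z|\le\sigma\operatorname{Re}z$.*

*Proof.* The inequality in Definition 2.2(i) can be summed over Cartesian factors, so $I-\widehat S$ has every type that $I-S$ has. Since $\varrho_k(F)=0$, the proof of Theorem 3.2(i) gives the upper bound.

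For the lower bound, let $z\in\mathbb C$ satisfy $|z|^2\le2\operatorname{Re}z\le2/k$, and consider
$$\xi_{j+1}=(1-\theta z)\big((1+\alpha)\xi_j-\alpha\xi_{j-1}\big),\qquad\xi_{-1}=\xi_0=1.\tag{3.12}$$
For large $k$, the characteristic roots are
$$\chi_1=1-\frac{\theta z}{1-\alpha}+O(|z|^2),\qquad\chi_2=\alpha+O(|z|).$$
The solution is $\xi_j=(1-B)\chi_1^{j+1}+B\chi_2^{j+1}$ with $B=O(|z|)$. Since $|\chi_1|\ge\operatorname{Re}\chi_1\ge1-c/k$ and $|\chi_2|\le\frac12$, we obtain
$$|\xi_{k+1}-\xi_k|\ge|z|/c,\quad k\ge k_0.\tag{3.13}$$

First take $C=\{0\}\times\mathbb C$ and $F(x,t)=(0,t/k)$. Then $u=\widehat S(0,0)$ is a fixed point of $U$. Starting from $u+(0,1)$, the last coordinate obeys (3.12) with $z=1/k$. So $R_k(S)\ge1/(ck)$.

Next let $z_0\in W(I-S)$ arise from a point $x$ and a unit vector $\zeta$, as in Definition 2.1. Put $t=1/(1+k\operatorname{Re}z_0)$ and $z=tz_0$. Since $|1-z_0|\le1$, we have $|z|^2\le2\operatorname{Re}z\le2/k$. Define
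$$e=(\sqrt t\,\zeta,\sqrt{1-t}),\quad\hat x=(x+\mathrm ix,0),\quad u=\widehat S\hat x,\quad C=\hat x+\mathbb Ce,\quad F\equiv u-\hat x.$$
In terms of the complex inner product of $\widehat H$, we have $Vw=\hat x+\langle w-u,e\rangle e$. So $Uu=u$. Moreover $\langle Uw-u,e\rangle=\psi(\langle w-u,e\rangle)$, where
$$\psi(s)=\langle\widehat S(\hat x+se)-u,e\rangle=(1-z)s+o(|s|)\quad(s\to0).$$
This expansion uses only the derivative required in Definition 2.1.

Start from $x_0=u+\epsilon e$ and let $\epsilon\downarrow0$. For each $j$, the number $\langle x_j-u,e\rangle/\epsilon$ tends to the solution $\xi_j$ of (3.12). By (3.13),
$$R_k(S)\ge\frac{|z|}c\ge\frac{|\operatorname{Im}z_0|}{c(1+k\operatorname{Re}z_0)}.$$
Taking the supremum over $z_0$ completes the lower bound. The last assertion holds because $k\varrho_k(I-S)$ is the supremum of $|\operatorname{Im}z|/(k^{-1}+\operatorname{Re}z)$ over $W(I-S)$. $\square$

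We turn to the method (1.3), which has no relaxation step. Write
$$z_k^0=x_k,\qquad z_k^i=P_{C_i}z_k^{i-1},\qquad d_k^i=z_k^{i-1}-z_k^i,\quad1\le i\le m.$$

**Theorem 3.4.** *Let $C_1,\dots,C_m\subseteq H$ be nonempty, closed and convex, and let $\{x_k\}$ be generated by (1.3), with $T=P_{C_m}\cdots P_{C_1}$.*

(i) *If $Fix(T)\ne\emptyset$, then*
$$\|x_{k+1}-x_k\|\le\frac{1024\,m}k\operatorname{dist}(x_0,Fix(T)),\quad\forall k\ge1,$$
*and the left side is $o(1/k)$.*

(ii) *If $u\in\bigcap_iC_i$, then*
$$\max_i\operatorname{dist}(x_k,C_i)\le\frac{46\,m}{\sqrt k}\|x_0-u\|,\quad\forall k\ge1,$$
*and the left side is $o(k^{-1/2})$.*

(iii) *With no further assumption,*
$$\|x_{k+1}-x_k\|\le725\Big(\frac mk\sum_i\operatorname{dist}(x_0,C_i)^2\Big)^{1/2},\quad\forall k\ge m,$$
*and the left side is $o(k^{-1/2})$. Each sequence $\{d_k^i\}_k$ converges strongly to a vector that does not depend on $x_0$.*

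*Proof.* By Lemma 2.2, $T\in\mathcal S(m,0)$. So (i) follows from Theorem 3.1. Part (ii) follows from (i) and
$$\operatorname{dist}(x_k,C_i)^2\le m\sum_j\|d_k^j\|^2\le m\big(\|x_k-u\|^2-\|x_{k+1}-u\|^2\big)\le2m\|x_0-u\|\,\|x_{k+1}-x_k\|.$$

For (iii), define for $d,e\in H^m$
$$h(d)=\sum_i\sup_{x\in C_i}\langle d^i,x\rangle,\qquad\Phi(d)=h(d)+\tfrac12\|d\|^2,\qquad B(e,d)=\sum_{j\le i}\langle e^i,d^j\rangle.$$
The functions $h$ and $\Phi$ are weakly lower semicontinuous, and
$$\Phi(d)\ge\tfrac12\sum_i\|d^i+P_{C_i}0\|^2-\tfrac12\sum_i\operatorname{dist}(0,C_i)^2.\tag{3.14}$$
Since $d_k^i$ is normal to $C_i$ at $z_k^i$, we have $h(d_k)=\sum_i\langle d_k^i,z_k^i\rangle$. Therefore
$$\Phi(d_k)=\tfrac12\big(\|x_k\|^2-\|x_{k+1}\|^2\big).\tag{3.15}$$
With the origin placed at $x_0$, these two relations give $\|x_j-x_0\|^2\le j\sum_i\operatorname{dist}(x_0,C_i)^2$. Now (3.9) and $\lceil k/m\rceil\le2k/m$ prove the stated bound.

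From here on the origin is fixed arbitrarily. We have shown that $\|x_k\|=O(\sqrt k)$ and $\|x_{k+1}-x_k\|=O(k^{-1/2})$. Hence (3.15) is bounded, and $\{d_k\}$ is bounded by (3.14).

Let $Z=\{e\in H^m:\sum_ie^i=0\}$. For $e\in Z$, we have $B(e,e)=\frac12\|e\|^2$ and
$$h(e)\ge\sum_i\langle e^i,z_k^i\rangle=-B(e,d_k).$$
Let $d$ be a weak cluster point of $\{d_k\}$. Since $\sum_id_k^i=x_k-x_{k+1}\to0$, we get
$$d\in Z,\qquad h(e)+B(e,d)\ge0,\quad\forall e\in Z.\tag{3.16}$$
Taking $e=d$ gives $\Phi(d)\ge0$. By weak lower semicontinuity, $\liminf_k\Phi(d_k)\ge0$. Then (3.15) implies $\|x_k\|^2=o(k)$, and a second application of (3.9) gives $\|x_{k+1}-x_k\|=o(k^{-1/2})$.

It follows from (3.15) that $\Phi(d_k)\to0$. If $d_{k_j}\rightharpoonup d$, then $\Phi(d)=0$, and
$$\limsup_j\tfrac12\|d_{k_j}\|^2=-\liminf_jh(d_{k_j})\le-h(d)=\tfrac12\|d\|^2.$$
So $d_{k_j}\to d$ strongly.

Finally, let $d$ and $e$ be two such cluster points, possibly from different starting points. Then $h(d)=-B(d,d)$ and $h(e)=-B(e,e)$. Adding (3.16) for the pairs $(e,d)$ and $(d,e)$ yields
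$$\tfrac12\|d-e\|^2=B(d-e,d-e)\le0.$$
Hence $d=e$, which completes the proof. $\square$

**Remark 3.1.** By Lemma 2.2, part (i) holds unchanged for every convex combination of products of at most $m$ proximal mappings. This includes the cyclic proximal method and stationary string-averaging projection methods.

## 4. EXAMPLES

The following examples are computed exactly. They illustrate Theorems 3.2 and 3.3 and show that the exponents in Theorem 3.4 are optimal.

**Example 4.1.** Let $F$ be a gradient, so that $\varrho_k(bF)=0$. This includes the mappings $Fx=Z^TZx+q$ used in [22, Example 4.2].

For every nonexpansive $S$, we have $|z|^2\le2\operatorname{Re}z$ on $W(I-S)$. Hence $\varrho_k(I-S)\le(2k)^{-1/2}$, and Theorem 3.2(i) gives the classical order $k^{-1/2}$.

If $S$ is a product of $m$ proximal mappings, then $I-S$ is of type $(2m,0)$ by Lemma 2.2 and (2.3). By Lemma 2.1, $\varepsilon_k\le(2m+1)/k$.

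If $|\operatorname{Im}z|\le(\operatorname{Re}z)^\beta$ on $W(I-S)$, where $\frac12\le\beta\le1$, then $\varepsilon_k\le2k^{-\beta}$. One such $S$ is the diagonal operator on complex $\ell^2$, viewed as a real space, with entries $1-n^{-1}-\mathrm in^{-\beta}$. It satisfies $\varrho_k(I-S)\ge\frac12k^{-\beta}$. So every exponent in $[\frac12,1]$ occurs in Theorem 3.3, and no choice of $\alpha<\frac13$ changes it.

**Example 4.2.** Let $k\ge m\ge2$ and $\epsilon=m/(100k)$. In $\mathbb C^2=\mathbb R^4$, put
$$u_j=\big(\sqrt{1-\epsilon},\sqrt\epsilon\,e^{2\pi\mathrm ij/m}\big),\qquad C_j=\mathbb Cu_j,\qquad x_0=u_0.$$
Then $P_{C_j}u_{j-1}=\nu u_j$, where $\nu=1-\epsilon+\epsilon e^{-2\pi\mathrm i/m}$. Thus $x_k=\nu^{mk}u_0$ and $Fix(T)=\bigcap_jC_j=\{0\}$. We have
$$1-|\nu|^2=4\epsilon(1-\epsilon)\sin^2(\pi/m),$$
so Bernoulli's inequality gives $|\nu|^{mk}\ge\frac34$. The number $y=m|1-\nu|$ lies in $[4\epsilon,2\pi\epsilon]$, and $|1-\nu^m|\ge y-(e^y-1-y)\ge0.9y$. Therefore
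$$\|x_{k+1}-x_k\|\ge\frac m{40k},\qquad\operatorname{dist}(x_k,C_1)=|\nu|^{mk}\sqrt{1-|\nu|^2}\ge\frac1{4\sqrt{mk}}.$$
The bound in Theorem 3.4(i) is thus optimal in both $m$ and $k$, up to an absolute factor. The bound in (ii) is optimal in $k$.

**Example 4.3.** For $\eta>0$, consider the subsets of $\mathbb R^2$
$$C_1=\{(t,y):t>0,\ y\ge1+t^{-\eta}\},\qquad C_2=\mathbb R\times\{0\}.$$
Starting from $(1,0)$, we have $x_k=(t_k,0)$ with
$$t_{k+1}-t_k=\eta\,t_{k+1}^{-1-\eta}\big(1+t_{k+1}^{-\eta}\big).$$
Hence $t_k\to\infty$, there is no cycle, and $t_{k+1}^{2+\eta}-t_k^{2+\eta}\to\eta(2+\eta)$. It follows that $\|x_{k+1}-x_k\|$ has exact order $k^{-(1+\eta)/(2+\eta)}$. Since $\eta$ can be arbitrarily small, the exponent $\frac12$ in Theorem 3.4(iii) cannot be increased. Although the orbit is unbounded, $d_k^1\to(0,-1)$ and $d_k^2\to(0,1)$.

## REFERENCES

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

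[2] S. Alwadani, H.H. Bauschke, J.P. Revalski, X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture, Open J. Math. Optim. 2 (2021), article 5.

[3] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, AISTATS 2020, arXiv:2001.00602.

[4] C. Badea, D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016), 133–148.

[5] J.-B. Baillon, R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 51–81.

[6] J.-B. Baillon, P.L. Combettes, R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, J. Funct. Anal. 262 (2012), 400–408.

[7] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977), 137–150.

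[8] H.H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, Proc. Amer. Math. Soc. 131 (2003), 141–146.

[9] H.H. Bauschke, J.M. Borwein, A.S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, Contemp. Math. 204 (1997), 1–38.

[10] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[11] C. Chen, D. Zhao, W. Chen, S.Z. Khong, L. Qiu, Phase of nonlinear systems, arXiv:2012.00692.

[12] G. Cohen, M. Lin, Remarks on rates of convergence of powers of contractions, J. Math. Anal. Appl. 436 (2016), 1196–1213.

[13] M. Crouzeix, Numerical range and functional calculus in Hilbert space, J. Funct. Anal. 244 (2007), 668–690.

[14] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[15] B. Delyon, F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, Bull. Soc. Math. France 127 (1999), 25–41.

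[16] Q.L. Dong, Y.J. Cho, L.L. Zhong, Th.M. Rassias, Inertial projection and contraction algorithms for variational inequalities, J. Global Optim. 70 (2018), 687–704.

[17] I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, D. Soudry, Continual learning in linear classification on separable data, ICML 2023.

[18] U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space, Found. Comput. Math. 19 (2019), 83–99.

[19] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[20] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, Numer. Algorithms 94 (2023), 1217–1242.

[21] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong, Nearly optimal bounds for cyclic forgetting, NeurIPS 2023.

[22] L. Zhang, H. Zhao, Y. Lv, A modified inertial projection and contraction algorithms for quasi-variational inequalities, Appl. Set-Valued Anal. Optim. 1 (2019), 63–76.
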